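# Functional Critics for Mean-Field and Markov Games: From Bellman Rank to Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibria of general mean-field games can be learned sample-efficiently when the learner has a suitable class of models. With value functions alone, existing guarantees need conditions such as contractivity or monotonicity. We remove these conditions using functional critics, which take the population's policy as an input.

Suppose a class $\mathcal F$ of such critics contains the best-response value function and has Bellman rank at most $d$ whenever the population's policy is held fixed. We show that a Markov $\epsilon$-Nash equilibrium can then be learned from $\tilde O(dAH^4\log|\mathcal F|/\epsilon^2)$ episodes, where $A$ is the number of actions and $H$ is the horizon. The bound needs no Bellman completeness and involves neither the number of states nor any Lipschitz constant. It extends to Bellman eluder dimension, and to general-sum Markov games at a cost polynomial in the number of players.

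We also prove an $\Omega(dAH\log|\mathcal F|/\epsilon^2)$ lower bound that holds already for a single agent. The game and the single-agent problem therefore have the same minimax rate up to horizon and logarithmic factors. Finally, we show that realizable critics and easily learned best responses do not suffice on their own: finding an equilibrium can still take exponentially many episodes.

## 1 Introduction

Value-based reinforcement learning (RL) for a single agent has a general theory. A near-optimal policy can be learned whenever a function class contains the optimal action-value function and has low Bellman rank (Jiang et al., 2017). No model is needed, and the state space can be arbitrarily large.

Mean-field games (MFGs) have lacked a counterpart. Huang et al. (2024b) showed that, given a class of *models*, learning an equilibrium costs no more than logarithmically many single-agent model-elimination problems. They also observed that the available model-free guarantees rely on conditions such as contractivity or monotonicity. This leaves a basic question:

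> Do the assumptions that make single-agent value-based RL tractable also suffice for learning a Nash equilibrium?

The difficulty is that each change of the population's policy creates a new MDP, so an ordinary critic keeps losing its target. A **functional critic** takes the policy as an input and therefore has a fixed target. Bai et al. (2025) used this representation to analyze off-policy actor-critic methods, and proposed exploring by repeatedly sampling from an ensemble of such critics.

We carry both ideas to games and answer the question positively. Our critics take the *population's* policy as input and predict the value of a best response. A critic refuted under one population policy can then be discarded for all of them. Two further ingredients are needed.

**Markov policies from a critic ensemble.** Posterior sampling draws one critic per episode. A population behaving this way plays a mixture of policies, and converting the mixture into a Markov policy requires the unknown dynamics. We instead draw a fresh critic at every step, which gives a Markov policy directly. A fixed-point argument makes this policy equal to the one fed to the critics. Redrawing breaks the usual link between a critic's prediction and the return obtained. We restore the link by rewarding optimism at every state the population visits.

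**Bellman tests at a random accuracy.** Without Bellman completeness we must test average Bellman errors, and accuracy $\tau$ costs about $1/\tau^2$ episodes. We draw $\tau^2$ uniformly at random. A critic is then rejected with probability at least of the order of its squared average error, up to a small floor, while the expected cost is only logarithmic. No union bound over critics is needed.

**Contributions.**

1. **Model-free equilibrium learning.** Realizability and low Bellman rank for each fixed population policy suffice to learn a Markov Nash equilibrium (Theorem 1). The bound is linear in both the rank and $\log|\mathcal F|$.
2. **A lower bound matching up to horizon and logarithmic factors.** The product $dA\log|\mathcal F|/\epsilon^2$ is necessary even without any interaction between agents (Theorem 2).
3. **A separation from best-response learning.** Theorem 1 cannot be obtained from a generic reduction to single-agent RL, because no efficient reduction of that kind exists for these critics (Theorem 3).

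All guarantees are statistical. The algorithm enumerates $\mathcal F$ and solves a fixed-point problem in each round.

## 2 Preliminaries

**Policy-Dependent MDPs.** Fix a horizon $H$, finite state sets $\mathcal S_1,\dots,\mathcal S_H$, and $A$ actions. Let $\Pi$ be the set of randomized Markov policies. Each population policy $\pi\in\Pi$ determines an unknown MDP $M(\pi)$. Rewards are nonnegative and sum to at most one from any starting point.

Write $J(\sigma;\pi)$ for the expected return of $\sigma$ in $M(\pi)$, and define

$$
\mathrm{Gap}(\pi):=\max_{\sigma\in\Pi}J(\sigma;\pi)-J(\pi;\pi).
$$

A policy with $\mathrm{Gap}(\pi)\le\epsilon$ is an $\epsilon$-Nash equilibrium. The learner may choose any pair $(\sigma,\pi)$ and observe one episode of $\sigma$ in $M(\pi)$, including its rewards. This is the sampling model of Huang et al. (2024a,b).

In an MFG, rewards and transitions at step $h$ depend on the population's state distribution $\mu_h$. The MDP $M(\pi)$ is obtained by fixing the distributions that $\pi$ generates. Single-agent RL is the case where $M(\pi)$ is constant.

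**Functional Critics.** A functional critic $f$ assigns values $f_h(\pi,s,a)\in[0,1]$ and is continuous in $\pi$. Its target is $Q_h^\star(\pi,s,a)$, the optimal action-value function of $M(\pi)$. When $\pi$ is fixed, we omit it and write

$$
V_h^f(s):=\max_a f_h(s,a),\qquad V_{H+1}^f:=0.
$$

A decision rule is *greedy* for $f_h$ if, at every state, it is supported on maximizing actions. Ties may be broken arbitrarily and at random. A policy is *stepwise greedy* if each of its decision rules is greedy for some member of $\mathcal F$, which may vary with the step.

**Average Bellman Errors.** Fix $\pi$ and define the residual

$$
b_h^f(s,a):=f_h(s,a)-\mathbb E\big[r_h+V_{h+1}^f(s_{h+1})\mid s_h=s,\ a_h=a\big]\in[-2,1].
$$

For a roll-in policy $\rho$ and a critic $f$ with a greedy policy $\sigma^f$, let

$$
\mathcal E_h(\rho,f):=\mathbb E\big[b_h^f(s_h,a_h)\big],
$$

where $s_h$ is generated by $\rho$ in $M(\pi)$. There are two standard versions:

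- In the **V-type** version, $a_h\sim\sigma_h^f(\cdot\mid s_h)$, and we set $\kappa:=A$.
- In the **Q-type** version, $a_h\sim\rho_h(\cdot\mid s_h)$, and we set $\kappa:=1$.

We treat both together and leave the dependence on $\sigma^f$ implicit. Logarithms are natural unless a base is shown. The notation $\tilde O$ hides factors polylogarithmic in $d$, $H$, $1/\epsilon$, $1/\delta$, $\log|\mathcal F|$ and the number of players.

## 3 Methodology

Section 3.1 describes the algorithm, Section 3.2 gives its guarantee, and Section 3.3 gives two extensions. The proofs are in Appendix A.

### 3.1 A Self-Consistent Functional-Critic Ensemble

We keep a distribution $p$ over a finite class $\mathcal F$ and attach an actor $\sigma^f$ to each critic. The population plays the statewise average of these actors.

**Definition 1 (Self-Consistent Ensemble).** Policies $\pi$ and $(\sigma^f)_{f\in\mathcal F}$ are *self-consistent* for $p$ if each $\sigma^f$ is greedy for $f(\pi,\cdot,\cdot)$ at every step, and

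$$
\pi_h(\cdot\mid s)=\sum_f p(f)\,\sigma_h^f(\cdot\mid s)\qquad\text{for all }h,s. \tag{1}
$$

**Lemma 1 (Existence).** Every $p$ admits a self-consistent ensemble.

Finding one requires no samples. To explore, a deviating agent changes critics at every step until step $j$ and then keeps the last one. For $g=(g_1,\dots,g_H)\in\mathcal F^H$, define

$$
\rho_h^{g,j}:=\sigma_h^{g_{\min\{h,j\}}}.
$$

This policy is stepwise greedy.

One episode gives an unbiased estimate $Z(f)$ of $\mathcal E_k(\rho,f)$ for every $f$ at once. In the Q-type case, run $\rho$ and take

$$
Z(f):=f_k(s_k,a_k)-r_k-V_{k+1}^f(s_{k+1}).
$$

In the V-type case, run $\rho$ before step $k$, choose $a_k$ uniformly, and multiply this expression by $A\,\sigma_k^f(a_k\mid s_k)$.

**Algorithm 1 (Equilibrium Learning with Functional Critics).**

*Input:* $\mathcal F,T,\eta,\lambda$. Initialize $w_1(f)=1$ for all $f$. For $t=1,\dots,T$:

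1. **Ensemble.** Let $p_t\propto w_t$, or let $p_t$ be uniform if $w_t\equiv0$. Choose a self-consistent ensemble for $p_t$, with population policy $\pi_t$. The remaining steps take place in $M(\pi_t)$, with all critics evaluated at $\pi_t$.
2. **Optimism.** Run $\pi_t$ for one episode and set $\hat U_t(f)=\frac1H\sum_{h=1}^H V_h^f(s_h)$.
3. **Test.** Independently draw $g\sim p_t^{\otimes H}$, uniform steps $j,k\in[H]$, and $\tau^2\sim\mathrm{Unif}[\lambda,1+\lambda]$. Estimate $\mathcal E_k(\rho^{g,j},f)$ by averaging $Z(f)$ over $\lceil80\kappa\log(2T)/\tau^2\rceil$ fresh episodes. Reject $f$ if the estimate exceeds $\tau$ in absolute value.
4. **Update.** Set $w_{t+1}(f)=0$ if $f$ is rejected, and $w_{t+1}(f)=w_t(f)e^{\eta\hat U_t(f)}$ otherwise.

*Output:* $\hat\pi=\pi_t$ for a uniformly random $t\in[T]$.

### 3.2 Sample Complexity under Low Bellman Rank

#### 3.2.1 Setup

**Assumption 1 (Realizability).** Some $f^\star\in\mathcal F$ satisfies $|f_h^\star(\pi,s,a)-Q_h^\star(\pi,s,a)|\le\zeta$ for all $h,\pi,s,a$.

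**Assumption 2 (Bellman Rank at a Fixed Policy).** For every $\pi$ and $h$, the matrix $\mathcal E_h(\rho,f)$ has rank at most $d$, where $d\ge1$. Its rows are indexed by stepwise greedy policies $\rho$. Its columns are indexed by pairs $(f,\sigma^f)$ with $\sigma^f$ greedy for $f$.

Assumption 2 does not relate the MDPs or factorizations of different population policies. If $\mathcal F$ is a product over steps, it is the usual Bellman rank condition with arbitrary tie-breaking allowed. For other classes, it also includes roll-ins that switch critics. It holds in the following standard settings.

- **Low-rank dynamics.** Suppose every transition matrix of every $M(\pi)$ has rank at most $d$. The laws of $s_h$ then lie in a $d$-dimensional space, so every class has V-type rank at most $d$. The factors may be unknown and may depend arbitrarily on $\pi$. This includes tabular and block MDPs.
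- **Linear values with arbitrary dynamics** (Du et al., 2021). Suppose that, for each $\pi$ and $h$, the functions $f_h$ span a space of dimension at most $d_1$, and the functions $V_{h+1}^f$ span one of dimension at most $d_2$. The residuals then span a space of dimension at most $d_1+d_2+1$, which bounds the Q-type rank.

The tolerance $\zeta$ lets us replace an infinite class by a finite sup-norm net inside it.

#### 3.2.2 From the Equilibrium Gap to Testable Errors

For a self-consistent ensemble with weights $p$, define

$$
U(f):=\frac1H\sum_{h=1}^H\mathbb E_\pi\big[V_h^f(s_h)\big],
\qquad
D:=\mathbb E\big[\mathcal E_k(\rho^{g,j},f)^2\big].
$$

In $D$, the draws $f\sim p$, $g\sim p^{\otimes H}$ and the uniform steps $j,k$ are independent.

**Lemma 2 (Gap Decomposition).** Under Assumptions 1 and 2,

$$
\mathrm{Gap}(\pi)\le H\big(U(f^\star)-\mathbb E_{f\sim p}U(f)\big)+H^2\sqrt{dD}+H\zeta.
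$$

A large gap thus has two possible causes. If the true critic is more optimistic than the ensemble, Step 2 increases its relative weight. If the ensemble has large Bellman errors, Step 3 removes weight from wrong critics. The next lemma quantifies the second effect.

**Lemma 3 (Random-Accuracy Test).** Let $0<\lambda\le1$, and let Assumption 1 hold with $\zeta\le\sqrt\lambda/4$. Given the past, Step 3 rejects $f^\star$ with probability at most $1/(2T^2)$. The $p$-mass $q$ of the rejected critics satisfies

$$
\mathbb E[q]\ge D/8-\lambda/2.
$$

The expected number of episodes is at most $1+80\kappa\log(2T)\log(1+1/\lambda)$.

#### 3.2.3 Main Guarantee

**Theorem 1 (Model-Free Equilibrium Learning).** Let $\epsilon\in(0,1]$, and let Assumptions 1 and 2 hold with $\zeta\le\epsilon/(20H^2\sqrt d)$. Run Algorithm 1 with

$$
\eta=\frac{\epsilon}{5dH^3},\qquad
\lambda=\frac{\epsilon^2}{25dH^4},\qquad
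T=\left\lceil\frac{\log(e|\mathcal F|)}{\lambda}\right\rceil.
$$

Its output is a Markov policy with $\mathbb E[\mathrm{Gap}(\hat\pi)]\le\epsilon$. The expected number of episodes is

$$
O(\kappa T\log^2T)=\tilde O\!\left(\frac{\kappa\,dH^4\log(e|\mathcal F|)}{\epsilon^2}\right).
$$

Continuity of the critics is used only in Lemma 1, so no modulus of continuity enters the bound.

### 3.3 Eluder Dimension and Many Players

The rank can be replaced by the Bellman eluder dimension of Jin et al. (2021). The *eluder dimension at scale $\alpha$* of a matrix $\mathcal E$ is the greatest length of a sequence of row-column pairs $(\rho_t,c_t)$ such that, for some $u\ge\alpha$ and all $t$,

$$
|\mathcal E(\rho_t,c_t)|>u,\qquad \sum_{s<t}\mathcal E(\rho_s,c_t)^2\le u^2.
$$

**Corollary 1 (Bellman Eluder Dimension).** In place of the rank bound, suppose the matrices in Assumption 2 have eluder dimension at most an integer $d_E\ge1$ at scale $\alpha=\epsilon/H^2$. Then Theorem 1 holds with $d:=8d_E\log^2(2/\alpha)$ and conclusion $\mathbb E[\mathrm{Gap}(\hat\pi)]\le2\epsilon$.

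Now let $\pi$ be a profile of $N$ Markov policies. Player $i$ faces an MDP $M_i(\pi)$, can deviate in it, and has a gap $\mathrm{Gap}_i(\pi)$. This covers multi-type MFGs and general-sum Markov games. Each player's critics take the profile, the state and that player's own action as inputs.

**Corollary 2 (Many Players, High Probability).** Suppose each of $N\ge1$ players has at most $A$ actions and a class of at most $|\mathcal F|$ critics satisfying Assumptions 1 and 2 with $\zeta=0$. A profile with $\max_i\mathrm{Gap}_i\le\epsilon$ can be found with probability at least $1-\delta$, using a deterministic budget of

$$
\tilde O\!\left(\frac{N^3\kappa\,dH^4\log(e|\mathcal F|)}{\epsilon^2}\right)
$$

episodes.

The number of joint actions does not appear explicitly. This is consistent with the exponential lower bound of Rubinstein (2016), since realizing all unstructured games requires $\log|\mathcal F|$ to be exponential in $N$.

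## 4 Limits of Value-Based Equilibrium Learning

The proofs for this section are in Appendix B. We first show that the V-type bound has the right joint dependence on $d$, $A$, $\log|\mathcal F|$ and $\epsilon$.

**Theorem 2 (Minimax Lower Bound).** Let $d\ge16$, $H\ge2\log_2d$ and $\epsilon\le1/40$. Let $A$ be a prime power, and let $R=A^\nu\ge dH$ for an integer $\nu\ge4$. There are a family of single-agent MDPs and a class $\mathcal F$ with $R\le|\mathcal F|\le R^2$ such that:

1. Every member satisfies Assumption 1 with $\zeta=0$ and Assumption 2 with V-type rank at most $d$.
2. Any learner that finds an $\epsilon$-optimal policy with probability at least $2/3$ on every member needs $c\,dAH\log|\mathcal F|/\epsilon^2$ episodes in the worst case, for an absolute constant $c>0$.

Together with Corollary 2, this shows that in this parameter range mean-field interaction raises the minimax sample complexity by at most $H^3$ and logarithmic factors.

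One might hope to drop Assumption 2 and assume only that each $M(\pi)$ is easy to solve. The next result rules this out.

**Theorem 3 (Easy Best Responses, Hard Equilibria).** For every $\ell\ge6$, there is a family of MFGs with two actions, horizon $2\ell+1$, and transitions affine in the mean field, such that:

1. One class of $2^\ell$ critics satisfies Assumption 1 with $\zeta=0$ for the whole family.
2. One algorithm, for every member and every $\pi$, finds an $\epsilon$-optimal policy of $M(\pi)$ with probability at least $1-\delta$ from $\lceil\epsilon^{-1}\log(1/\delta)\rceil$ episodes.
3. Every learner using at most $2^{\ell/2}/8-1$ episodes has $\mathbb E[\mathrm{Gap}(\hat\pi)]\ge1/4$ on some member.

In these games an agent can respond well without learning which critic is correct. Theorem 1 uses Bellman rank to turn a large gap into evidence about the critics, and that evidence remains valid when the population moves.

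## 5 Related Work

### 5.1 Policy-Conditioned Value Functions

Value functions with a policy input were studied by Harb et al. (2020) and Faccio et al. (2021). Our starting point is Bai et al. (2025), who use them against the moving target in actor-critic learning and resample an ensemble member at each actor update. Their setting has one agent, and their critic evaluates the input policy. Their exploration scheme comes without a sample-complexity guarantee. Our critic predicts a best response to the input policy, and our ensemble is a weighted version of the entire class.

### 5.2 Equilibrium Learning

Model-free MFG algorithms have been analyzed under contractivity (Guo et al., 2019) and monotonicity (Perrin et al., 2020). Huang et al. (2024a,b) avoid both conditions by using model classes. Makkar et al. (2026) study learning a representation through which the population affects rewards and transitions.

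Table 1 lists the closest bounds. Here $d_{\rm PE}$ is the partial model-based eluder dimension of a model class $\mathcal M$, and $L_r$ is the Lipschitz constant of the reward.

**Table 1.** Episodes needed, omitting logarithmic factors. Bellman ranks are V-type.

| Work | Problem | Learner's class | Episodes |
|---|---|---|---|
| Jiang et al. (2017) | single agent | value functions | $d^2AH^3\log\lvert\mathcal F\rvert/\epsilon^2$ |
| Huang et al. (2024b) | MFG | Lipschitz models | $d_{\rm PE}H^7(1+L_rH)^2\log^3\lvert\mathcal M\rvert/\epsilon^2$ |
| Theorem 1 | MFG | functional critics | $dAH^4\log\lvert\mathcal F\rvert/\epsilon^2$ |
| Theorem 2 (lower bound) | single agent | value functions | $dAH\log\lvert\mathcal F\rvert/\epsilon^2$ |

Each Lipschitz model induces a functional critic. For tabular MFGs with $S$ states, Theorem 1 therefore gives $\tilde O(SAH^4\log|\mathcal M|/\epsilon^2)$, improving the second row evaluated at $d_{\rm PE}=SA$. In general the two complexity measures differ, and we do not claim that either dominates.

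For Markov games with function approximation, Wang et al. (2023) and Cui et al. (2023) avoid exponential dependence on $N$ for correlated or coarse correlated equilibria. Xiong et al. (2024) treat Nash equilibria using a complexity measure over joint policies, and their model-free result assumes Bellman completeness. Foster et al. (2023a) give a general model-based theory.

In normal-form games, Kakade and Foster (2004) reach Nash equilibria through fixed-point forecasts. Goldberg and Roth (2016) bound the query cost of finding an equilibrium in terms of the game's description length. Both are precursors of our use of self-consistent predictions over a finite class.

### 5.3 Bellman Rank and Posterior Sampling

Elimination by average Bellman error is due to Jiang et al. (2017). The optimism bonus comes from feel-good Thompson sampling (Zhang, 2022). Its RL analyses include Agarwal and Zhang (2022), who assume completeness, and Foster et al. (2023b), who avoid completeness using fixed batches and obtain rates slower than $\epsilon^{-2}$.

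Lemma 4 below is a known type of decoupling inequality (Russo and Van Roy, 2016; Foster et al., 2021). Randomizing the accuracy of an estimate is familiar from multilevel Monte Carlo (Rhee and Glynn, 2015). Theorem 3 combines a combination lock with the guess-the-larger-number game (see Hanneke et al., 2021), and its counting argument follows local-search lower bounds (Aldous, 1983).

## 6 Conclusion

Once critics are conditioned on the population's policy, realizability and low Bellman rank suffice to learn Markov Nash equilibria. For V-type rank, the resulting rate is optimal up to horizon and logarithmic factors. Learnability of best responses alone does not suffice. Three questions remain open here.

- **Horizon.** The upper and lower bounds differ by a factor of $H^3$.
- **Players.** We do not know whether the factor $N^3$ is necessary.
- **Computation.** Finding MFG equilibria is PPAD-hard in general (Yardim et al., 2024). It may still be possible to avoid enumerating $\mathcal F$, given suitable regression and fixed-point oracles.

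## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

The set $\Pi^{\mathcal F}$ is a compact convex subset of a Euclidean space. Given a tuple of actors in it, form $\pi$ by (1). Map the tuple to the set of all $(\tilde\sigma^f)_f$ satisfying

$$
\sum_a\tilde\sigma_h^f(a\mid s)f_h(\pi,s,a)=\max_af_h(\pi,s,a)\qquad\text{for all }f,h,s.
$$

These sets are nonempty and convex. The correspondence has a closed graph because each $f$ is continuous in $\pi$. Kakutani's theorem gives a fixed point, which is a self-consistent ensemble. ∎

### A.2 A Decoupling Inequality

**Lemma 4.** Let $\mathcal E$ be a matrix with entries in $[-2,2]$. Let $(\rho,c)$ be a finitely supported random row-column pair, and let $(\rho',c')$ be an independent copy. Put $D_0:=\mathbb E[\mathcal E(\rho,c')^2]$.

(a) If $\mathcal E$ has rank at most $d$, then $\mathbb E[\mathcal E(\rho,c)]\le\sqrt{dD_0}$.

(b) If $\mathcal E$ has eluder dimension at most an integer $d_E\ge1$ at scale $\alpha\in(0,1]$, then

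$$
\mathbb E[\mathcal E(\rho,c)]\le\alpha+\sqrt{8d_ED_0}\,\log(2/\alpha).
$$

*Proof.* (a) List the atoms as $(\rho_a,c_a)$, with probabilities $P_a$. The matrix $G_{ab}=\sqrt{P_aP_b}\,\mathcal E(\rho_a,c_b)$ has rank at most $d$. Its trace is at most the sum of its singular values, so

$$
\mathbb E[\mathcal E(\rho,c)]=\operatorname{tr}G\le\sqrt d\,\|G\|_F=\sqrt{dD_0}.
$$

(b) Fix $u\ge\alpha$ and let $\omega:=\mathbb P(|\mathcal E(\rho,c)|>u)$. Suppose $\omega^2u^2>8d_ED_0$.

Draw $n=2(d_E+1)\le4d_E$ independent pairs, each conditioned on $|\mathcal E(\rho,c)|>u$. For $s\ne t$ we have $\mathbb E[\mathcal E(\rho_s,c_t)^2]\le D_0/\omega^2$. Markov's inequality gives

$$
\mathbb P\Big(\sum_{s<t}\mathcal E(\rho_s,c_t)^2>u^2\Big)\le\frac{nD_0}{\omega^2u^2}\le\frac12.
$$

Hence some outcome has at least $d_E+1$ indices $t$ whose sum is at most $u^2$. These indices form an eluder sequence, which is a contradiction. So $\omega\le\sqrt{8d_ED_0}/u$. Integrating this tail bound over $u\in[\alpha,2]$ proves (b). ∎

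### A.3 Proof of Lemma 2

All values refer to $M(\pi)$. Let $V^\star$ be its optimal value function, and let $V^{\sigma}$ be the true value function of a policy $\sigma$. The Bellman equation for $Q^\star$ telescopes to

$$
\mathrm{Gap}(\pi)=\sum_{j=1}^H\mathbb E_\pi\big[V_j^\star(s_j)-Q_j^\star(s_j,a_j)\big].
$$

Assumption 1 gives $V_j^\star\le V_j^{f^\star}+\zeta$. By (1), at every state $s$,

$$
\sum_a\pi_j(a\mid s)Q_j^\star(s,a)
=\mathbb E_{f\sim p}\sum_a\sigma_j^f(a\mid s)Q_j^\star(s,a)
\ge\mathbb E_{f\sim p}V_j^{\sigma^f}(s).
$$

Adding and subtracting $\mathbb E_{f\sim p}V_j^f$ yields

$$
\mathrm{Gap}(\pi)\le H\big(U(f^\star)-\mathbb E_{f\sim p}U(f)\big)+H\zeta
+\sum_{j=1}^H\mathbb E_{f\sim p}\mathbb E_\pi\big[V_j^f(s_j)-V_j^{\sigma^f}(s_j)\big]. \tag{2}
$$

Since $\sigma^f$ is greedy for $f$, another telescoping sum gives

$$
V_j^f(s)-V_j^{\sigma^f}(s)=\mathbb E_{\sigma^f}\Big[\sum_{k=j}^Hb_k^f(s_k,a_k)\ \Big|\ s_j=s\Big].
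$$

Now draw $g\sim p^{\otimes H}$ and run $\rho^{g,j}$. For each $h\le j$, the critic $g_h$ is independent of $s_h$. By (1) and induction on $h$, the state $s_j$ has the same law as under $\pi$. It is also independent of $g_j$. From step $j$ onward the policy is $\sigma^{g_j}$. For either type of Bellman error, the $j$-th summand in (2) therefore equals

$$
\sum_{k=j}^H\mathbb E_g\big[\mathcal E_k(\rho^{g,j},g_j)\big].
$$

Apply Lemma 4(a) to the random row $\rho^{g,j}$ and column $(g_j,\sigma^{g_j})$. This gives

$$
\mathbb E_g\big[\mathcal E_k(\rho^{g,j},g_j)\big]\le\sqrt{dD_{jk}},
\qquad D_{jk}:=\mathbb E_{g,f}\big[\mathcal E_k(\rho^{g,j},f)^2\big],
$$

where $f\sim p$ is independent of $g$. Since $D=H^{-2}\sum_{j,k}D_{jk}$, Cauchy–Schwarz gives $\sum_{j\le k}\sqrt{dD_{jk}}\le H^2\sqrt{dD}$. Substituting into (2) completes the proof. ∎

### A.4 Proof of Lemma 3

Condition on $g,j,k,\tau$, and fix one critic $f$. Write $\mathcal E=\mathcal E_k(\rho^{g,j},f)$, and let $\hat{\mathcal E}$ be its estimate from the $m$ episodes of Step 3.

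We have $\mathbb EZ(f)=\mathcal E$, $|Z(f)-\mathcal E|\le4\kappa$ and $\mathbb EZ(f)^2\le4\kappa$. In the V-type case, the last bound uses $A^{-1}\sum_a(A\sigma_k^f(a\mid s))^2\le A$. Since $\tau\le\sqrt2$, Bernstein's inequality gives

$$
\mathbb P\big(|\hat{\mathcal E}-\mathcal E|>\tau/2\big)
\le2\exp\Big(-\frac{m\tau^2/4}{8\kappa+4\kappa\tau/3}\Big)
\le2\exp\Big(-\frac{m\tau^2}{40\kappa}\Big)
\le\frac1{2T^2}. \tag{3}
$$

**The true critic.** For $f=f^\star$, Assumption 1 implies $|\mathcal E|\le2\zeta\le\sqrt\lambda/2\le\tau/2$. So $f^\star$ is rejected only on the event in (3).

**The rejected mass.** If $|\mathcal E|\ge2\tau$, then (3) shows that $f$ is rejected with probability at least $1/2$. Since $\mathcal E^2/4\le1$ and $\tau^2$ is uniform on $[\lambda,1+\lambda]$,

$$
\mathbb P_\tau(|\mathcal E|\ge2\tau)\ge\mathcal E^2/4-\lambda.
$$

Given $g,j,k$, the critic is thus rejected with probability at least $\mathcal E^2/8-\lambda/2$. Averaging over $f\sim p$ and $g,j,k$ gives $\mathbb E[q]\ge D/8-\lambda/2$.

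**The cost.** The bound on the number of episodes follows from $\mathbb E[\tau^{-2}]=\log(1+1/\lambda)$. ∎

### A.5 Proof of Theorem 1

The parameters satisfy $\eta\le1$, $\lambda=\eta^2H^2d\le1$ and $\zeta\le\sqrt\lambda/4$. Fix one self-consistent ensemble for each weight vector. By induction, $w_t$ takes only finitely many values, so these choices raise no measurability issue.

Let $U_t,D_t,q_t$ denote the quantities of round $t$, and let $\mathbb E_t$ denote expectation given the earlier rounds. Define

$$
X_t:=\eta\big(\hat U_t(f^\star)-\mathbb E_{f\sim p_t}\hat U_t(f)\big)+q_t\le2.
$$

**Step 1: the total progress is bounded.** Let $W_t=\sum_fw_t(f)$. Consider the event that $f^\star$ is never rejected, on which every $W_t$ is positive. Using $1\le e^x\le1+x+x^2$ for $x\in[0,1]$,

$$
\frac{W_{t+1}}{W_t}
\le\mathbb E_{f\sim p_t}e^{\eta\hat U_t(f)}-q_t
\le1+\eta\,\mathbb E_{f\sim p_t}\hat U_t(f)+\eta^2-q_t.
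$$

On this event we also have $\log W_{T+1}\ge\eta\sum_t\hat U_t(f^\star)$. Taking logarithms, using $\log(1+x)\le x$ and summing gives

$$
\sum_tX_t\le\log|\mathcal F|+\eta^2T.
$$

By Lemma 3, the complementary event has probability at most $1/(2T)$. On it, $\sum_tX_t\le2T$. Hence

$$
\mathbb E\sum_tX_t\le\log(e|\mathcal F|)+\eta^2T\le2\lambda T. \tag{4}
$$

**Step 2: a large gap forces progress.** The arithmetic-geometric mean inequality and Lemma 3 give

$$
\eta H\sqrt{dD_t}=\sqrt{\lambda D_t}\le D_t/8+2\lambda\le\mathbb E_t[q_t]+5\lambda/2.
$$

Moreover, $\mathbb E_t\hat U_t(f)=U_t(f)$. Since $\eta\le\sqrt\lambda$, we also have $\eta\zeta\le\lambda/4$. Multiplying Lemma 2 by $\eta/H$ therefore yields

$$
\frac\eta H\,\mathrm{Gap}(\pi_t)\le\mathbb E_t[X_t]+3\lambda. \tag{5}
$$

**Step 3: combining the bounds.** By (4) and (5),

$$
\mathbb E[\mathrm{Gap}(\hat\pi)]=\frac1T\sum_t\mathbb E[\mathrm{Gap}(\pi_t)]\le\frac{5\lambda H}{\eta}=\epsilon.
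$$

Since $1/\lambda\le T$, Lemma 3 bounds the expected number of episodes by $T\big(2+80\kappa\log(2T)\log(1+T)\big)$. ∎

### A.6 Proofs of the Corollaries

**Corollary 1.** Use Lemma 4(b) in place of Lemma 4(a) in Appendix A.3. With the stated $d$, Lemma 2 holds with an extra term $H^2\alpha=\epsilon$. The rank is used nowhere else, so Appendix A.5 applies to $\mathrm{Gap}(\pi_t)-\epsilon$. ∎

**Corollary 2.** Give each player separate weights and actors. Applying Appendix A.1 to the product of all their actor spaces gives a profile that is self-consistent for every player. Each player then performs Steps 2–4 in its own MDP.

The proof of Theorem 1 uses only two properties of this profile. The MDP, critic values and greedy actors of a round are determined by the past, and the player's own policy satisfies (1). The theorem therefore applies to every player, with a common output round.

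*Generating candidates.* Run this algorithm with accuracy $\epsilon/(8N)$. Abort with an arbitrary output if it would exceed four times the bound on its expected cost. By two applications of Markov's inequality, the output has $\sum_i\mathrm{Gap}_i\le\epsilon/2$ with probability at least $1/2$. Among $n_1=\lceil\log_2(3/\delta)\rceil$ independent runs, at least one succeeds with probability at least $1-\delta/3$.

*Finding responses.* For each candidate $\pi$ and player $i$, freeze both $M_i(\pi)$ and the critics at $\pi$. This single-agent problem satisfies Assumptions 1 and 2. Run the aborting algorithm on it $\lceil\log_2(3Nn_1/\delta)\rceil$ times with accuracy $\epsilon/32$. With probability at least $1-\delta/3$, every resulting list contains an $\epsilon/8$-optimal response.

*Selecting a candidate.* Estimate the returns of all these responses and of the candidates to within $\epsilon/16$ by Monte Carlo, with total failure probability at most $\delta/3$. Every gap is then estimated to within $\epsilon/4$. The candidate with the smallest estimated maximum gap has true maximum gap at most $\epsilon/2+2(\epsilon/4)=\epsilon$.

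Up to logarithmic factors, generating the candidates dominates the cost and gives the stated bound. ∎

## Appendix B: Proofs for Section 4

### B.1 A Detection Lemma

Identify the actions with the field $\mathbb F_A$, and let $R=A^\nu$ with $\nu\ge4$. A *box* displays a fresh uniform context $x\in\mathbb F_A^\nu\setminus\{0\}$, receives an action $a$, and returns a sign $y\in\{-1,1\}$.

In a *null* box, $y$ has mean zero. In a box with parameter $\theta\in\mathbb F_A^\nu$, it has mean $\Delta u_\theta(x,a)$, where $\Delta\in(0,1]$ and

$$
u_\theta(x,a):=\mathbf 1\{a=\langle\theta,x\rangle\}-1/A.
$$

**Lemma 5.** Consider a randomized adaptive procedure that uses one box $m$ times. Let $P_0$ be the law of its transcript for a null box, and let $\bar P$ be the law for a uniformly random $\theta$. If $m\Delta^2\le A\log R/64$, then $\mathrm{TV}(P_0,\bar P)\le1/4$.

*Proof.* We use a truncated second-moment argument. The transcript includes the procedure's internal randomness.

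**Step 1: near-orthogonality.** Distinct parameters select the same action with probability $\varrho=(R/A-1)/(R-1)\in[0,1/A]$. The Gram matrix with entries $\mathbb E_x\sum_au_\theta(x,a)u_{\theta'}(x,a)$ therefore equals

$$
(1-\varrho)I-(1/A-\varrho)\mathbf 1\mathbf 1^\top\preceq I.
$$

Fix coefficients $(c_\theta)$ and any rule for choosing $a$ after seeing $x$. Bounding the chosen action's term by the sum over all actions gives

$$
\mathbb E\Big(\sum_\theta c_\theta u_\theta(x,a)\Big)^2\le\sum_\theta c_\theta^2. \tag{6}
$$

**Step 2: truncation.** Write $u_t^\theta=u_\theta(x_t,a_t)$ and $\Lambda=\frac12\log R$. Define

$$
I_t^\theta:=\mathbf 1\Big\{\Delta^2\sum_{s<t}(u_s^\theta)^2\le\Lambda\Big\},
\qquad
L_t^\theta:=\prod_{s\le t}\big(1+\Delta I_s^\theta u_s^\theta y_s\big).
$$

Then $L_t^\theta$ is the likelihood ratio, relative to $P_0$, of a *truncated* box whose signal switches off once $I^\theta$ becomes zero.

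Under $P_0$, the process $(L_t^\theta)^2\exp\big(-\Delta^2\sum_{s\le t}I_s^\theta(u_s^\theta)^2\big)$ is a supermartingale starting at one. The quantity $\Delta^2\sum_{s\le t}I_s^\theta(u_s^\theta)^2$ never exceeds $\Lambda+1$. Hence $\mathbb E_0(L_t^\theta)^2\le e^{\Lambda+1}$.

Let $\Psi_t:=R^{-1}\sum_\theta L_{t-1}^\theta I_t^\theta u_t^\theta$. The coefficients $L_{t-1}^\theta I_t^\theta$ are determined before $x_t$ is drawn, so (6) gives

$$
\mathbb E_0\Psi_t^2\le e^{\Lambda+1}/R=e/\sqrt R=:\beta^2.
$$

Since $A\le R^{1/4}$, we have $\beta\le2/A$.

**Step 3: the truncated mixture is close to the null.** The average $\bar L_t=R^{-1}\sum_\theta L_t^\theta$ is a $P_0$-martingale with increments $\Delta\Psi_ty_t$. Using $R^{-1/4}\log R\le4/e$,

$$
\mathbb E_0(\bar L_m-1)^2\le m\Delta^2\beta^2\le\frac e{64}R^{-1/4}\log R\le\frac1{16}.
$$

The truncated mixture is therefore within total variation distance $1/8$ of $P_0$.

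**Step 4: truncation rarely occurs.** The original and truncated boxes can be coupled to agree until the signal switches off. Switching off implies $\Delta^2\sum_{t\le m}I_t^\theta(u_t^\theta)^2>\Lambda$.

The identity $u_\theta^2=(1-2/A)u_\theta+(1-1/A)/A$ gives

$$
\frac1R\sum_\theta\mathbb E_0\big[L_{t-1}^\theta I_t^\theta(u_t^\theta)^2\big]\le\mathbb E_0|\Psi_t|+\frac1A\le\frac3A.
$$

The left side is the mean of $I_t^\theta(u_t^\theta)^2$ under the truncated box with random $\theta$. By Markov's inequality, the signal switches off with probability at most $3m\Delta^2/(A\Lambda)\le3/32$.

The total variation distance is thus at most $1/8+3/32<1/4$. ∎

### B.2 Proof of Theorem 2

**Construction.** Let $K$ be the largest power of two with $K\le d/4$. During the first $\log_2K$ steps, the agent selects one of $K$ lanes, reading action zero as bit 0 and any other action as bit 1.

At each later step $h<H$, action zero keeps the agent in its lane. Any other action opens the box indexed by that lane and $h$. The next state then displays the lane and a fresh context $x$. The agent acts, receives reward $(1+y)/2$, and enters a sink. All other rewards are zero.

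The number of boxes is $B=K(H-\log_2K-1)$. The hypotheses give $KH/2\le B\le dH$, so $B\ge16$ and $B\ge dH/16$.

In instance $(v,\theta)$, box $v$ has parameter $\theta$ and $\Delta=9\epsilon$, while all other boxes are null. Let $\mathcal F$ consist of the optimal action-value functions of these instances, viewed as constant in $\pi$. Then Assumption 1 holds with $\zeta=0$, and $R\le|\mathcal F|\le BR\le R^2$.

At each step, the state distribution under any policy is a mixture of at most $2K+1\le d$ fixed distributions. The V-type rank is therefore at most $d$.

**Lower bound.** Let $m=\lfloor A\log R/(64\Delta^2)\rfloor$. Since $\epsilon\le1/40$, $A\ge2$ and $R\ge16$, we have $m\ge1$, and hence $m\ge A\log R/(128\Delta^2)$.

Consider a learner with a budget of $Bm/4$ episodes. Let $E_v$ be the event that it opens box $v$ at most $m$ times and that its output policy opens $v$ with probability at most $1/2$.

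In any run, at most $B/4$ boxes violate the first condition, and at most one violates the second. So when all boxes are null, some $v$ satisfies

$$
\mathbb P(E_v)\ge1-\frac14-\frac1B\ge\frac{11}{16}.
$$

The event $E_v$ can be decided from $m$ uses of box $v$, by simulating the known transitions and all other boxes. By Lemma 5, some instance $(v,\theta)$ therefore has $\mathbb P(E_v)\ge7/16>1/3$.

In that instance the optimal value is $\frac12+\frac\Delta2(1-1/A)$, while episodes that do not open $v$ have expected return at most $1/2$. On $E_v$, the output is thus suboptimal by at least

$$
\frac\Delta4(1-1/A)\ge\frac\Delta8>\epsilon.
$$

A successful learner needs more than $Bm/4=\Omega(dAH\log R/\epsilon^2)$ episodes. Finally, $\log R\ge\frac12\log|\mathcal F|$. ∎

### B.3 Proof of Theorem 3

**Construction.** Let $R=2^\ell$. An instance consists of a bijection $\mathrm{rk}:\{0,1\}^\ell\to[R]$ and a key $z\in\{0,1\}^\ell$. Let $\mathrm{next}(y)$ be the word of rank $\min\{\mathrm{rk}(y)+1,R\}$. An episode has three stages.

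1. During steps $1,\dots,\ell$, the agent spells a word $x$. The state is the prefix spelled so far.
2. At step $\ell+1$, the action is ignored and a word $y\sim\mu_{\ell+1}$ is drawn from the population. The next state records $\mathrm{rk}(y)$, $\mathrm{next}(y)$ and a flag. The flag is set if $\mathrm{rk}(x)>\mathrm{rk}(y)$ or $\mathrm{rk}(x)=R$.
3. During the last $\ell$ steps, the agent spells a word $x'$, whose bits are appended to the state. The final reward is one if the flag is set or $x'=z$. All other rewards are zero.

The transitions are affine in the mean field.

**Realizability.** The agent can always earn one by spelling the key, so $Q_h^\star\equiv1$ for $h\le\ell+1$. At later steps, $Q_h^\star$ equals one if the flag is set or the bits of $x'$ so far, including the current action, agree with $z$. Otherwise it equals zero. Thus $Q^\star$ depends only on $z$, and $2^\ell$ critics suffice.

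**Best responses.** Fix $\pi$ and collect $n=\lceil\epsilon^{-1}\log(1/\delta)\rceil$ episodes under any policy. Among the population words drawn, let $y$ have the largest rank. Output a policy that spells $\mathrm{next}(y)$.

This policy sets the flag whenever a fresh population word has rank at most $\mathrm{rk}(y)$. The population mass above that rank exceeds $\epsilon$ with probability at most $(1-\epsilon)^n\le\delta$. This proves the second claim.

**Equilibria.** Draw $\mathrm{rk}$ and $z$ independently and uniformly. Consider a learner using at most $n$ episodes, where $n+1\le\sqrt R/8$. Append one episode of $\hat\pi$ in $M(\hat\pi)$.

In this last episode, $x$ and $y$ are independent and identically distributed given $\hat\pi$ and the instance. Hence $\mathbb P(\mathrm{rk}(x)>\mathrm{rk}(y))\le1/2$. Since the optimal value is one,

$$
\mathbb E[\mathrm{Gap}(\hat\pi)]\ge\frac12-\mathbb P(x'=z)-\mathbb P(\mathrm{rk}(x)=R). \tag{7}
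$$

*Finding the key.* Until $z$ is first spelled in the third stage, the observations agree with those of a game with no valid key. Those observations are independent of $z$. So the key is spelled within $n+1$ episodes with probability at most $(n+1)/R\le1/8$.

*Finding the top word.* The laws of $x$ and $y$ are known functions of the two policies chosen by the learner. Given $z$, each episode can therefore be simulated with two queries to an oracle returning $\mathrm{rk}(\cdot)$ and $\mathrm{next}(\cdot)$. The simulation makes at most $q=2(n+1)\le\sqrt R/4$ queries.

Call a word *seen* if it has already been queried or returned. Given all previous answers, the rank of an unseen word is uniform over at least $R-2q$ unassigned ranks. The probability that some query to an unseen word has rank above $R-q$ is therefore at most

$$
\frac{q^2}{R-2q}\le\frac18.
$$

A seen word has rank at most one more than the largest rank queried earlier. Outside the event above, the $t$-th query thus has rank at most $R-q+t-1<R$. Hence $\mathbb P(\mathrm{rk}(x)=R)\le1/8$.

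Substituting both bounds into (7) gives $\mathbb E[\mathrm{Gap}(\hat\pi)]\ge1/4$ on average over the instances, and therefore on at least one of them. ∎
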